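# Preconditioned SGLD Can Be Corrected for Any $\beta_2$ with One Gradient per Step and No Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned stochastic gradient Langevin dynamics (pSGLD) brings the coordinate-wise step sizes of RMSprop to Bayesian sampling. It samples the wrong distribution even as the step size $h$ tends to zero, and the known repair needs second derivatives. Rensmeyer and Niggemann (2024) left open whether such locally adaptive step sizes can be used without a costly correction, and argued that this is unlikely. We show that they can. For every fixed decay rate $\beta_2\in[0,1)$, we give a sampler that uses one stochastic gradient and $O(d)$ further operations per step. It needs no second derivatives, rejections or reweighting. For smooth dissipative targets, it tracks a Riemannian Langevin diffusion with a local RMSprop metric to weak error $O(h)$, uniformly in time. Its time averages attain the $O(T^{-2/3})$ mean squared error of plain SGLD. The main device is to correlate the injected noise with a random offset of the query point, with the correlation computed from one old copy of the moving average. We also show that the Hessian-based repair can have the wrong mean when gradients are noisy.

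## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) is a standard way to sample a posterior $\pi\propto e^{-U}$ from minibatch gradients. Because gradient scales vary across coordinates and regions, it is often run with adaptive step sizes. The best-known variant, pSGLD (Li et al., 2016), is used in the form

$$
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad P_t=(v_t+\epsilon^2)^{-1/2},\qquad \theta_t=\theta_{t-1}-hP_tg_t+\sqrt{2hP_t}\,\xi_t . \tag{1}
$$

Here $g_t$ is a stochastic gradient, $\xi_t$ is standard Gaussian, and all operations are element-wise. This method fails even for a standard normal target with exact gradients. Rensmeyer and Niggemann (2024) show that, for any fixed $\beta_2$, its small-step limit has a stationary density proportional to $\sqrt{\theta^2+\epsilon^2}\,e^{-\theta^2/2}$. For small $\epsilon$, this density almost vanishes at the mode of the target.

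The missing ingredient is a drift equal to the divergence of the preconditioner. Rensmeyer and Niggemann restore it for exact gradients by using second derivatives. They judge it unlikely that optimizer-style step sizes can ever be used without a costly correction, and conclude: "If it is achievable at all, some new ideas are clearly needed."

Later work leaves this problem open. Leimkuhler et al. (2025) obtain a correct Adam-inspired sampler by reweighting, but its step size is a scalar. Methods with matrix preconditioners still evaluate the divergence (Bronasco et al., 2025; Falk et al., 2026). Gradient noise makes the problem harder, because the effective preconditioner is then an expectation over an infinite history of minibatches, which the algorithm cannot even evaluate.

In this paper, we solve the problem for every $\beta_2$, with noisy gradients. We first compute the limiting generator of a general adaptive sampler and read off conditions under which it is correct. For the case without memory, $\beta_2=0$, it is enough to rescale the injected noise using the harmonic mean of two consecutive preconditioners. We prove that no other rescaling rule works for all noise distributions.

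We then turn to $\beta_2>0$. The required drift is now a sum over all lags of the moving average. We estimate a random term of this sum by asking what the average would have been if the current gradient had arrived $k$ steps earlier. The answer sets the correlation between the injected noise and a random offset of the query point. This creates the missing drift without changing the leading-order variance of the step.

## 2 Preliminary

### 2.1 Problem Definition

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$. A query at $x$ returns $g(x,\omega)$ for a fresh independent draw of $\omega$. We assume the following throughout.

**Assumption 2.1.** There are $c_1,c_2>0$ such that $x^\top\nabla U(x)\ge c_1|x|^2-c_2$ for all $x$.

**Assumption 2.2.** $\mathbb E\,g(x,\omega)=\nabla U(x)$, and $|g(0,\omega)|$ has finite moments of all orders.

**Assumption 2.3.** For each $r\ge1$, the $x$-derivatives of $g$ of order $r$ are bounded uniformly in $(x,\omega)$.

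These assumptions allow non-convex potentials and unbounded, asymmetric, position-dependent noise. They hold, for example, for minibatch logistic regression with a Gaussian prior.

Write $\beta=\beta_2$ and $w_k=(1-\beta)\beta^k$. For hyperparameters $\epsilon,G>0$, define element-wise

$$
\nu(z)=\frac{z^2}{1+z^2/G^2},\qquad u(x,\omega)=\nu(g(x,\omega)),\qquad \Phi(v)=(v+\epsilon^2)^{-1/2}.
$$

Thus $u$ is the squared gradient with a soft cap. The cap $G$ is arbitrary and need not bound the gradients. The statistic $u$ takes values in $\mathcal V=[0,G^2]^d$, and its $x$-derivatives of each order are uniformly bounded.

We identify a vector of step sizes with a diagonal matrix. The mean RMSprop preconditioner at $x$ is

$$
M_\beta(x)=\mathbb E\,\Phi\Big(\sum_{k\ge0}w_k\,u(x,\omega_k)\Big), \tag{2}
$$

where the $\omega_k$ are independent. For a symmetric positive definite field $M$, let $(\operatorname{div}M)_i=\sum_j\partial_jM_{ij}$. The Riemannian Langevin diffusion and its generator are

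$$
dX_t=(-M\nabla U+\operatorname{div}M)(X_t)\,dt+\sqrt{2M(X_t)}\,dW_t,\qquad \mathcal L\varphi=\operatorname{div}(M\nabla\varphi)-\nabla U^\top M\nabla\varphi . \tag{3}
$$

This diffusion preserves $\pi$. Our goal is to follow it, with a local metric such as (2), using one query and $O(d)$ time and memory per step. We measure errors on the class $\mathcal C$ of smooth functions that grow at most polynomially, together with each of their derivatives. We write $\pi(f)=\int f\,d\pi$.

### 2.2 Review of Langevin Samplers with Adaptive Step Sizes

For plain SGLD, time averages have mean squared error $O(h^2+1/(hT))$ under regularity conditions. This is $O(T^{-2/3})$ for $h=\Theta(T^{-1/3})$ (Chen et al., 2015; Vollmer et al., 2016), and it is our benchmark.

Ma et al. (2015) describe the correction that a position-dependent metric requires. The pSGLD method drops it because the explicit dependence of $v_t$ on the current point has order $1-\beta$. The Monge and Shampoo variants of Yu et al. (2023) do the same. Rensmeyer and Niggemann (2024) refute this argument. For small $h$, all recent gradients are taken at almost the same point, so the total dependence has order one.

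In Brownian dynamics, the divergence is often generated by evaluating a given deterministic metric at two nearby points (Fixman, 1978; Hütter and Öttinger, 1998; Delong et al., 2014). In our setting two evaluations differ by order one because of gradient noise, and the preconditioner also has memory. Appendix A gives a fuller comparison.

## 3 Analysis: Where the Bias Comes From and How to Remove It

We analyze several samplers at once. An *adaptive scheme* keeps a position $x$ and a memory $s$. In one step it draws independent $\xi,\xi'\sim N(0,I_d)$, a sample $\omega$ and a coin $\zeta$, and sets

$$
\begin{aligned}
y&=x+\sqrt{2h}\,A(s)\xi,\qquad u=u(y,\omega),\qquad s'=\mathsf T(s,u,\zeta),\\
x'&=x-hB(s)\,g(y,\omega)+\sqrt{2h}\,\big(F(s,u)\xi+J(s,u)\xi'\big).
\end{aligned} \tag{4}
$$

We impose three conditions.

- The memory lies in a countable disjoint union of *pieces*, which are compact convex subsets of a fixed Euclidean ball. The piece of $s'$ depends only on $\zeta$ and the piece of $s$.
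- The matrices $A,B,F,J$ and the map $\mathsf T$ do not depend on $h$. They are smooth on each piece, with derivatives in $s$ taken along the piece. Their derivatives of each order, including order zero, are bounded uniformly over the pieces.
- The matrix $B$ is symmetric, and $B\succeq\lambda I$ for some $\lambda>0$.

The matrix $B$ does not see the current gradient, so the two are independent when the query point is held fixed. This device comes from the optimizers AdaShift (Zhou et al., 2019) and ADOPT (Taniguchi et al., 2024). For sampling it is not sufficient (Section 5).

Let $Q_h$ be the transition operator of (4), and let $K=Q_0$. The operator $K$ updates the memory with the position frozen. For a function $\psi(x,s)$, put

$$
\|\psi\|_{r,n}=\max_{|\alpha|\le r}\ \sup_{x,s}\ (1+|x|)^{-n}|\partial^\alpha\psi(x,s)| .
$$

We call the scheme *forgetful* if there are probability measures $\mu_x$ on memories and $\kappa\in(0,1)$ such that

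$$
\|K^j\psi-\bar\psi\|_{2,n}\le C\kappa^j\|\psi\|_{3,n}\quad\text{for all }j,n\ge0,\qquad\text{where }\ \bar\psi(x)=\int\psi(x,s)\,\mu_x(ds). \tag{5}
$$

Take $s\sim\mu_x$ independent of $\omega$, evaluate $F$ and $J$ at $(s,u(y,\omega))$, and define at $y=x$

$$
\bar B(x)=\mathbb E\,B,\qquad a(x)=\mathbb E\,[FF^\top+JJ^\top],\qquad b(x)=2\,\mathbb E\operatorname{div}_y(FA^\top). \tag{6}
$$

**Theorem 3.1.** *Let $\theta_t$ be the positions of a forgetful scheme with a deterministic start, and define*

$$
\bar{\mathcal A}\varphi=(b-\bar B\nabla U)^\top\nabla\varphi+\operatorname{tr}(a\nabla^2\varphi).
$$

*For every $\varphi\in\mathcal C$ there are $C,h_0>0$ such that, for all $h\le h_0$ and $T\ge1$,*

$$
\Big|\frac1T\sum_{t=0}^{T-1}\mathbb E\,\bar{\mathcal A}\varphi(\theta_t)\Big|\le C\Big(h+\frac1{hT}\Big).
$$

*Sketch of proof.* A one-step expectation is an even function of $\sqrt{2h}$, so its expansion has no terms of order $h^{1/2}$ or $h^{3/2}$. The term of order $h$ depends on the memory. Using (5), we add a perturbation of size $h$ to $\varphi$ that replaces this term by its $\mu_x$-average. We then telescope. The details are in Appendix B. ∎

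Hence a scheme has a non-vanishing bias whenever $\pi(\bar{\mathcal A}\varphi)\ne0$ for some $\varphi$. We say that a scheme is *balanced with metric $M$* if

$$
\bar B=M,\qquad a=M,\qquad b=\operatorname{div}M. \tag{7}
$$

In that case $\bar{\mathcal A}=\mathcal L$. The difficulty is that $F$ enters both $a$ and $b$: any use of the noisy statistic $u$ to create a drift also contributes variance.

### 3.1 Case without Memory

Let $\beta=0$. The memory is the pair $s=(P^-,P)$ of the last two preconditioners, with entries in $[\Phi(G^2),\Phi(0)]$. We query at $y=x+\sqrt{2hP}\,\xi$, observe $P'=\Phi(u)$, and keep the displacement $y-x$ multiplied by a factor $\rho(P,P')$. In the notation of (4),

$$
A=\sqrt P,\qquad F=\sqrt P\,\rho(P,P'),\qquad J=0,\qquad s'=(P,P'). \tag{8}
$$

Under $\mu_x$, the two components of $s$ are independent copies of $\Phi(u(x,\omega))$. Since $K^j\psi=\bar\psi$ for $j\ge2$, the scheme is forgetful.

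Let $H(P,P')=2PP'/(P+P')$ be the element-wise harmonic mean, and choose

$$
\rho(P,P')=\frac{2P'}{P+P'},\qquad B=H(P^-,P),\qquad M_{\rm har}(x)=\mathbb E\,H\big(\Phi(u(x,\omega_0)),\Phi(u(x,\omega_1))\big). \tag{9}
$$

Then $\bar B=M_{\rm har}$. Because $P$ and $P'$ are exchangeable at $y=x$,

$$
a=\mathbb E\,\frac{H^2}{P}=\mathbb E\Big[\frac{H^2}{2}\Big(\frac1P+\frac1{P'}\Big)\Big]=\mathbb E\,H=M_{\rm har}.
$$

Finally, $FA^\top=H(P,P')$. The two arguments of $H$ contribute equally to the derivative of $M_{\rm har}$, so $b=\operatorname{div}M_{\rm har}$. The scheme is therefore balanced. This choice of $\rho$ is forced.

**Theorem 3.2.** *Let $d=1$. Consider (8) with any smooth positive $B(s)$ and any smooth $\rho$ satisfying $\rho(P,P)=1$. Suppose that $\rho$ is not the function in (9). Then there are a four-outcome gradient oracle for $\pi=N(0,1)$, satisfying Assumptions 2.1–2.3, and a function $f\in C_c^\infty$ such that*

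$$
\liminf_{h\to0}\ \liminf_{T\to\infty}\ \Big|\frac1T\sum_{t=0}^{T-1}\mathbb Ef(\theta_t)-\pi(f)\Big|>0 .
$$

In particular, the classical factor $(P+P')/(2P)$ of Hütter and Öttinger (1998) does not carry over to noisy preconditioners. Neither does the end-point factor $\sqrt{P'/P}$.

### 3.2 Case with Memory

For $\beta>0$, consecutive preconditioners are dependent and in general not exchangeable. Moreover, $\operatorname{div}M_\beta$ has one term for each lag $k$ in (2). The $k$-th term measures the sensitivity of the preconditioner to a gradient drawn $k$ steps ago, and we cannot query that minibatch again.

Instead, we insert the *current* sample into the history at lag $k$. Suppose that $v=\sum_{i\ge0}w_iu_{-i}$ and that $\bar v$ is the value the average had $k$ steps earlier. Then $w_k\bar v=(1-\beta)\sum_{i\ge k}w_iu_{-i}$, which gives

$$
V:=v+w_k(u-\bar v)=\sum_{i<k}w_iu_{-i}+w_ku+\sum_{i\ge k}w_{i+1}u_{-i}. \tag{10}
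$$

The right side is again a moving average, with the new sample $u$ at lag $k$. So a single snapshot $\bar v$ lets us measure the $k$-th sensitivity.

We refresh the snapshot with probability $q$ at each step, so that its age has the stationary law $q_k=q(1-q)^k$. Dividing by $q_k$ then recovers the sum over all lags in expectation. With $P=\Phi(v)$ and a constant $R>0$, we take

$$
c=\frac{P^{-1/2}(\Phi(V)-P)P^{-1/2}}{2Rq_k},\qquad A=RP^{1/2},\quad B=P,\quad F=P^{1/2}c,\quad J=P^{1/2}(I-c^2)^{1/2}. \tag{11}
$$

The part $F$ creates the drift. The part $J$ fills in the remaining variance, so that $FF^\top+JJ^\top=P$ identically.

This construction needs $c$ to be a valid correlation. For RMSprop, the bound $V\ge\beta v$ lets us guarantee this with a constant $R$ that is only logarithmic in $G/\epsilon$ (Lemma C.5).

## 4 Method: Locally Adaptive Sampling at the Rate of SGLD

Algorithm 1 is the scheme of Section 3.2. All vector operations are element-wise.

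> **Algorithm 1: snapshot-corrected pSGLD** ($0<\beta<1$)
>
> **Require:** $h,\epsilon,G>0$, a start $\theta_0$, and an initial $v\in[0,G^2]^d$.
>
> Set $\ell=\max\{1,\log(G^2/\epsilon^2)\}$, $\ q=(1-\beta)/\ell$, $\ R=e/(q\sqrt\beta)$, $\ \bar v=v$, $\ k=0$.
>
> **For** $t=1,\dots,T$:
> 1. Draw independent $\xi,\xi'\sim N(0,I_d)$ and set $P\leftarrow\Phi(v)$.
> 2. $g\leftarrow g(\theta_{t-1}+R\sqrt{2hP}\,\xi,\ \omega_t)$ and $u\leftarrow\nu(g)$.
> 3. $c\leftarrow\big(\Phi(v+w_k(u-\bar v))/P-1\big)\big/\big(2Rq(1-q)^k\big)$.
> 4. $\theta_t\leftarrow\theta_{t-1}-hPg+\sqrt{2hP}\,\big(c\,\xi+\sqrt{1-c^2}\,\xi'\big)$.
> 5. $v\leftarrow\beta v+(1-\beta)u$.
> 6. With probability $q$, set $(\bar v,k)\leftarrow(v,0)$. Otherwise set $k\leftarrow k+1$.

Beyond the state of pSGLD, it stores one vector and one counter. The constants $q$ and $R$ do not depend on the target, the noise or $h$. Algorithm 2 is the scheme of Section 3.1.

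> **Algorithm 2: harmonic pSGLD** ($\beta=0$)
>
> **Require:** the same inputs. Set $P=B=\Phi(v)$.
>
> **For** $t=1,\dots,T$:
> 1. Draw $\xi\sim N(0,I_d)$ and set $\Delta\leftarrow\sqrt{2hP}\,\xi$.
> 2. $g\leftarrow g(\theta_{t-1}+\Delta,\ \omega_t)$ and $P'\leftarrow\Phi(\nu(g))$.
> 3. $\theta_t\leftarrow\theta_{t-1}-hBg+\dfrac{2P'}{P+P'}\,\Delta$.
> 4. $B\leftarrow 2PP'/(P+P')$, and then $P\leftarrow P'$.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.3 hold, and fix any $\beta\in[0,1)$ and $\epsilon,G>0$. If $\beta>0$, run Algorithm 1 and let $M=M_\beta$. If $\beta=0$, run Algorithm 2 and let $M=M_{\rm har}$. Let $X$ solve (3) with $X_0=\theta_0$. For every $f\in\mathcal C$ there are $C,\gamma,h_0>0$, independent of $h$ and $T$, such that for all $h\le h_0$,*

$$
\big|\mathbb Ef(\theta_T)-\mathbb Ef(X_{hT})\big|\le Ch\qquad(T\ge0), \tag{12}
$$

$$
\big|\mathbb Ef(\theta_T)-\pi(f)\big|\le C\big(h+e^{-\gamma hT}\big)\qquad(T\ge0), \tag{13}
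$$

$$
\mathbb E\Big(\frac1T\sum_{t=0}^{T-1}f(\theta_t)-\pi(f)\Big)^2\le C\Big(h^2+\frac1{hT}\Big)\qquad(T\ge1/h). \tag{14}
$$

*In particular, $h=\Theta(T^{-1/3})$ gives mean squared error $O(T^{-2/3})$.*

Bound (12) says that the adaptation stays local at all times, and (13) and (14) say that the sampler is correct. With exact gradients, both metrics equal $\Phi(\nu(\nabla U))$. Up to the soft cap and the placement of $\epsilon$, this is the metric considered by Rensmeyer and Niggemann (2024).

The snapshot construction also applies to other preconditioners.

**Theorem 4.2.** *Let $u(x,\omega)$ be any statistic with values in a compact convex set $\mathcal V$ and with uniformly bounded $x$-derivatives of each order. Let $\Phi$ be a smooth map from a neighborhood of $\mathcal V$ to symmetric matrices. Suppose that on $\mathcal V$ it satisfies $\Phi\succeq\lambda I$ with $\lambda>0$ and is $\Lambda$-Lipschitz in operator norm. For $\beta\in(0,1)$, take $q=1-\beta$ and $R>\Lambda\operatorname{diam}(\mathcal V)/\lambda$. Run (4) with the coefficients (11) and the memory updates of Algorithm 1, starting from $\bar v=v\in\mathcal V$ and $k=0$. Then, under Assumptions 2.1–2.3, the bounds (12)–(14) hold with the metric (2).*

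This covers the Monge metric and the damped Shampoo metric when they are computed from smoothly clipped gradients. It still uses one query per step, but it needs the matrix square roots in (11).

## 5 Examples

Two exact calculations in $d=1$ show why simpler repairs fall short.

**Lagging the preconditioner.** Use $P=\Phi(v_{t-1})$ in both the drift and the noise, with no other change. This is (4) with $s=v$, $A=F=0$, $B=P$ and $J=\sqrt P$. It is forgetful by the coupling in Lemma C.6. Here $b=0$, so for $\varphi\in C_c^\infty$,

$$
\pi(\bar{\mathcal A}\varphi)=\int M_\beta\,(\pi\varphi')'\,dx=-\int M_\beta'\,\varphi'\,d\pi .
$$

This vanishes for all $\varphi$ only if $M_\beta'\pi$ is constant. That function is integrable, so the constant must be zero. By Theorem 3.1, the method has a non-vanishing bias whenever its metric is not constant.

**The Hessian-based repair under noise.** For exact gradients, Rensmeyer and Niggemann (2024) divide the original pSGLD correction by $1-\beta$. In our notation this gives $\Phi'(v_t)\,\partial_xu(x,\omega_t)$. With noisy gradients, its stationary mean need not equal $M_\beta'$.

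To see this, take $\pi=N(0,1)$ and $g=x+\sigma I(1+x)$, where $\sigma\in\{\pm1\}$ and $I\in\{0,1\}$ are independent and uniform. At $x=0$ we have $u=I\nu(1)$ and $\mathbb E[\partial_xu\mid I]=I\nu'(1)$. Let $S=\nu(1)\sum_kw_kI_k$, and let $S_k$ be this sum without its terms $0$ and $k$. The mean of the correction minus $M_\beta'(0)$ equals

$$
\nu'(1)\sum_{k\ge1}w_k\,\mathbb E\big[\Phi'(S)(I_0-I_k)\big]
=\frac{\nu'(1)}4\sum_{k\ge1}w_k\,\mathbb E\big[\Phi'(S_k+w_0\nu(1))-\Phi'(S_k+w_k\nu(1))\big].
$$

This is positive for every $\beta\in(0,1)$, because $\Phi'$ is strictly increasing and $w_0>w_k$. The newest sample is not representative of the older ones, which is why Algorithm 1 samples every lag.

## 6 Conclusion

Locally adaptive, coordinate-wise step sizes are compatible with correct Langevin sampling at the cost of one stochastic gradient per step. This holds for every fixed $\beta_2$, and the error has the same order in $h$ and $T$ as that of SGLD.

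The result has three limitations. First, the constants are not explicit and depend on the problem, $d$, $\beta_2$, $\epsilon$ and $G$. We do not claim faster mixing than SGLD, and we report no experiments. Second, the offset factor $R$ in Algorithm 1 grows like $1/(1-\beta_2)$ as $\beta_2\to1$, so a long memory may require a small $h$. Third, Assumption 2.3 excludes ReLU networks and other models whose derivatives are not globally bounded.

## A Detailed Comparison with Earlier Work

| Work | Preconditioner | Correction | Outcome |
|---|---|---|---|
| Li et al. (2016) | RMSprop | dropped | biased as $h\to0$ |
| Rensmeyer and Niggemann (2024) | RMSprop | second derivatives | correct limit for exact gradients |
| Leimkuhler et al. (2025) | scalar moving average | reweighting | correct weighted averages |
| Hütter and Öttinger (1998) | given deterministic matrix | second metric evaluation | correct limit |
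| Bronasco et al. (2025) | given deterministic matrix | evaluated divergence | second-order sampling error |
| This paper | RMSprop from noisy gradients, any $\beta_2$ | $O(d)$ arithmetic | $O(h)$ error, uniform in time |

**Other ways to avoid the divergence.** One can let the adaptation diminish (Roberts and Rosenthal, 2007), but a preconditioner that converges to a constant is no longer local. Kinetic Langevin dynamics allows a position-dependent friction without correction (Lim and Tao, 2023), but the friction does not rescale the force or the position update.

**Borrowed ideas.** Generating a divergence from a random displacement goes back to Fixman (1978). Estimating a derivative from one noisy measurement appears in Spall (1997). Reducing the injected noise to compensate for another source of variance appears in Ahn et al. (2012) and Vollmer et al. (2016). Sampling one term of a series and dividing by its probability is the single-term estimator of Rhee and Glynn (2015). The factor $P'/(P+P')$ has the form of the acceptance rule of Barker (1965), although we reject nothing. The proofs use perturbed test functions (Kushner, 1984), the backward equation (Talay and Tubaro, 1990) and the Poisson equation (Mattingly et al., 2010).

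To our knowledge, the use of the insertion identity (10), the harmonic rule for noisy preconditioners and its uniqueness, and the resulting guarantees are new.

## B Proofs

Write $Z_t=(\theta_t,s_t)$. Let $\hat\varphi=\varphi+h\chi_\varphi$, where $\chi_\varphi$ is the corrector of Lemma C.2. Constants may change from line to line and never depend on $h$, $t$ or $T$. Each proof uses Lemma C.3 for finitely many moments, which determines $h_0$.

**Proof of Theorem 3.1.** By Lemmas C.2 and C.3,

$$
\mathbb E\hat\varphi(Z_{t+1})-\mathbb E\hat\varphi(Z_t)=h\,\mathbb E\bar{\mathcal A}\varphi(\theta_t)+O(h^2),
$$

and $\mathbb E|\hat\varphi(Z_t)|\le C$. Sum over $t<T$ and divide by $hT$. ∎

**Proof of Theorem 3.2.** Fix $z_1,z_2>0$ and $\alpha\in(0,1)$, and let $\sigma$ be a uniform sign. Independently of $\sigma$, set

$$
g=\begin{cases}x+\sigma z_1&\text{with probability }\alpha,\\ x+\sigma(z_2+x)&\text{with probability }1-\alpha.\end{cases}
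$$

This oracle satisfies the assumptions for $U=x^2/2$. If $\pi(\bar{\mathcal A}\varphi)\neq0$ for one such oracle and some $\varphi\in C_c^\infty$, then Theorem 3.1 gives the claim with $f=\bar{\mathcal A}\varphi$. So suppose that $\pi(\bar{\mathcal A}\varphi)=0$ in every case. We show that $\rho$ is then given by (9).

Integration by parts shows that $(a\pi)'-(b-\bar Bx)\pi$ is constant. The functions $a,a',b,\bar B$ are bounded, so this expression tends to zero at infinity and the constant is zero. Evaluating at $x=0$ gives $a'(0)=b(0)$.

Define

$$
D(P,P')=P\rho(P,P')^2+P'\rho(P',P)^2-2P\rho(P,P').
$$

Let $P,P'$ be independent copies of $\Phi(u(x,\omega))$. We have $a=\mathbb E[P\rho(P,P')^2]$ and $b=2\,\mathbb E[P\,\partial_2\rho(P,P')\,\partial_xP']$. Differentiate $a$, and exchange $P$ and $P'$ in the term containing $\partial_xP$. This gives

$$
a'-b=\mathbb E\big[\partial_2D(P,P')\,\partial_xP'\big].
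$$

The function $m=\Phi\circ\nu$ is even. It maps $(0,\infty)$ onto $(\Phi(G^2),\Phi(0))$ with $m'<0$. At $x=0$, the two branches of the oracle give the preconditioners $p_1=m(z_1)$ and $p_2=m(z_2)$. Averaged over $\sigma$, their $x$-derivatives are $0$ and $m'(z_2)$. Therefore

$$
0=(1-\alpha)\,m'(z_2)\big[\alpha\,\partial_2D(p_1,p_2)+(1-\alpha)\,\partial_2D(p_2,p_2)\big].
$$

The bracket vanishes for every $\alpha\in(0,1)$, so $\partial_2D(p_1,p_2)=0$ for all $p_1,p_2$. Since $D(P,P)=0$, we obtain $D\equiv0$.

It follows that $N(P,P')=P\rho(P,P')$ is symmetric, being half the sum of the first two terms of $D$. The equation $D=0$ now reads $N^2(1/P+1/P')=2N$. So $N/H$ takes only the values $0$ and $1$. It is continuous on a square and equals $1$ on the diagonal. Hence $N=H$, which is (9). ∎

**Proof of Theorems 4.1 and 4.2.** By Section 3.1 and Lemma C.6, each scheme is forgetful and balanced with the stated metric. Hence $\bar{\mathcal A}=\mathcal L$. Each metric is uniformly positive definite, and differentiation under the expectation shows that all its derivatives are bounded. So Lemma C.4 applies. Let $\mathcal P_t$ be the semigroup of (3).

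*Bounds (12) and (13).* Fix $T$, and put $\varphi_t=\mathcal P_{(T-t)h}f-\pi(f)$. Apply Lemma C.4 to $f$, $\mathcal Lf$ and $\mathcal L^2f$, noting that the last two have zero mean under $\pi$. Taylor's formula in time gives $n$ and $\gamma$ such that, with $e_t=e^{-\gamma(T-t-1)h}$ and $0\le t<T$,

$$
\|\varphi_{t+1}\|_{5,n}\le Ce_t,\qquad \|\varphi_t-\varphi_{t+1}\|_{5,n}\le Che_t,\qquad \|\varphi_t-\varphi_{t+1}-h\mathcal L\varphi_{t+1}\|_{0,n}\le Ch^2e_t .
$$

Since the corrector is linear in $\varphi$,

$$
Q_h\hat\varphi_{t+1}-\hat\varphi_t=\big[Q_h\hat\varphi_{t+1}-\hat\varphi_{t+1}-h\mathcal L\varphi_{t+1}\big]+\big[\varphi_{t+1}+h\mathcal L\varphi_{t+1}-\varphi_t\big]+h\chi_{\varphi_{t+1}-\varphi_t}.
$$

By these bounds and Lemma C.2, each of the three terms is at most $Ch^2e_t(1+|x|)^{n+4}$ in absolute value. Evaluate at $Z_t$, take expectations using Lemma C.3, and sum. Since $\sum_te_t\le C/h$,

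$$
|\mathbb E\hat\varphi_T(Z_T)-\hat\varphi_0(Z_0)|\le Ch .
$$

The two corrector terms on the left are $O(h)$, and what remains is $\mathbb Ef(\theta_T)-\mathcal P_{Th}f(\theta_0)$. This proves (12). Combining it with Lemma C.4 proves (13).

*Bound (14).* Let $\varphi=-\int_0^\infty(\mathcal P_tf-\pi(f))\,dt$. By Lemma C.4, $\|\varphi\|_{5,n}<\infty$ for some $n$, and $\mathcal L\varphi=f-\pi(f)$. Define

$$
N_t=\hat\varphi(Z_{t+1})-Q_h\hat\varphi(Z_t),\qquad r_t=(Q_h\hat\varphi-\hat\varphi-h\mathcal L\varphi)(Z_t).
$$

Then

$$
h\sum_{t<T}\big(f(\theta_t)-\pi(f)\big)=\hat\varphi(Z_T)-\hat\varphi(Z_0)-\sum_{t<T}N_t-\sum_{t<T}r_t .
$$

By Lemmas C.2 and C.3, the two boundary terms are bounded in $L^2$, and $\|r_t\|_{L^2}\le Ch^2$. The $N_t$ are martingale differences, and

$$
\mathbb EN_t^2\le\mathbb E\big(\hat\varphi(Z_{t+1})-\hat\varphi(Z_t)\big)^2\le Ch .
$$

The last step uses the polynomial growth of $\nabla\varphi$ and $\chi_\varphi$, the increment bound (15) below, and Lemma C.3. So the left side has $L^2$ norm at most $C(1+\sqrt{hT}+h^2T)$. Dividing by $hT\ge1$ and squaring gives (14). ∎

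## C Lemmas

Before averaging over the memory, the generator of (4) is

$$
\mathcal A\varphi(x,s)=\Big(2\,\mathbb E_\omega\operatorname{div}_y(FA^\top)-B\nabla U\Big)^{\!\top}\nabla\varphi+\operatorname{tr}\Big(\mathbb E_\omega[FF^\top+JJ^\top]\,\nabla^2\varphi\Big),
$$

evaluated at $y=x$. Its $\mu_x$-average is $\bar{\mathcal A}\varphi$.

**Lemma C.1.** *For an adaptive scheme, $h\le1/2$, and functions $\psi(x,s)$ and $\varphi(x)$,*

$$
|Q_h\psi-K\psi|\le Ch\,\|\psi\|_{2,n}(1+|x|)^{n+2},\qquad |Q_h\varphi-\varphi-h\mathcal A\varphi|\le Ch^2\|\varphi\|_{4,n}(1+|x|)^{n+4}.
$$

*Proof.* In (4), replace $\sqrt{2h}$ by $\eta\in[-1,1]$ and $h$ by $\eta^2/2$. Let $\Psi(\eta)=\mathbb E\psi(x',s')$. The piece of $s'$ does not depend on $\eta$.

The $\eta$-derivatives of $(x',s')$ of orders $0$ to $4$ are bounded by $(1+|x|)Y$, where $Y$ is a fixed polynomial in $|\xi|$, $|\xi'|$ and $|g(0,\omega)|$. All moments of $Y$ are finite. The chain rule and dominated convergence therefore give

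$$
|\Psi^{(j)}(\eta)|\le C\|\psi\|_{j,n}(1+|x|)^{n+j}\qquad(j\le4).
$$

Changing the signs of $\eta$, $\xi$ and $\xi'$ together leaves $(x',s')$ unchanged, so $\Psi$ is even. As $\Psi(0)=K\psi$, Taylor's formula gives the first bound.

For the second bound, take $\psi=\varphi$. At $\eta=0$,

$$
\partial_\eta x'=F\xi+J\xi',\qquad \partial_\eta^2x'=-Bg(x,\omega)+2\sum_j(A\xi)_j\big(\partial_{y_j}F\,\xi+\partial_{y_j}J\,\xi'\big).
$$

We have $\mathbb E[(A\xi)_j\xi_l]=A_{jl}$, and $\xi'$ is centered and independent of $(\xi,\omega)$. Hence $\Psi''(0)=\mathcal A\varphi$. Since $\Psi'(0)=\Psi'''(0)=0$, Taylor's formula with a fourth-order remainder finishes the proof. ∎

**Lemma C.2.** *For a forgetful scheme there is a linear map $\varphi\mapsto\chi_\varphi$, independent of $h$, with $\|\chi_\varphi\|_{2,n+1}\le C\|\varphi\|_{5,n}$. For $h\le1/2$, the function $\hat\varphi=\varphi+h\chi_\varphi$ satisfies*

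$$
|Q_h\hat\varphi-\hat\varphi-h\bar{\mathcal A}\varphi|\le Ch^2\|\varphi\|_{5,n}(1+|x|)^{n+4}.
$$

*Proof.* The coefficients of $\mathcal A$ and their derivatives are $O(1+|x|)$, so $\|\mathcal A\varphi\|_{3,n+1}\le C\|\varphi\|_{5,n}$. By (5), the series

$$
\chi_\varphi=\sum_{j\ge0}\big(K^j\mathcal A\varphi-\bar{\mathcal A}\varphi\big)
$$

converges in $\|\cdot\|_{2,n+1}$ and obeys the stated bound. The operator $K$ fixes functions of $x$ alone, so $K\chi_\varphi-\chi_\varphi=\bar{\mathcal A}\varphi-\mathcal A\varphi$. Consequently,

$$
Q_h\hat\varphi-\hat\varphi-h\bar{\mathcal A}\varphi=(Q_h\varphi-\varphi-h\mathcal A\varphi)+h(Q_h-K)\chi_\varphi .
$$

Apply Lemma C.1 to both terms. ∎

For the next two lemmas, let $\mathcal W=1+U-\min U$. The Hessian of $U$ is bounded. Together with Assumption 2.1, integrated along rays, this gives

$$
C^{-1}(1+|x|^2)\le\mathcal W\le C(1+|x|^2),\qquad C^{-1}\mathcal W-C\le|\nabla U|^2\le C\mathcal W .
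$$

**Lemma C.3.** *For an adaptive scheme with a deterministic start and each integer $n\ge1$, there is $h_0>0$ such that $\sup_{h\le h_0}\sup_t\mathbb E\,\mathcal W(\theta_t)^n<\infty$.*

*Proof.* Fix $(x,s)$ and let $\delta=x'-x$. The matrix $F(s,u(y,\omega))$ is uniformly Lipschitz in $y$, so

$$
\mathbb E[F\xi]=\mathbb E\big[(F(s,u(y,\omega))-F(s,u(x,\omega)))\,\xi\big]=O(\sqrt h).
$$

Also $\mathbb E[J\xi']=0$ and $\mathbb Eg(y,\omega)=\nabla U(x)+O(\sqrt h)$. Thus, for every $j\ge1$,

$$
|\mathbb E\delta+hB\nabla U(x)|\le Ch,\qquad \mathbb E|\delta|^j\le C_j\big(h^j\,\mathcal W(x)^{j/2}+h^{j/2}\big). \tag{15}
$$

We have $\|\nabla^2\mathcal W^n(z)\|\le C(1+|z|)^{2n-2}$. Taylor's formula and (15) give

$$
\mathbb E\,\mathcal W^n(x')\le\mathcal W^n-hn\lambda\,\mathcal W^{n-1}|\nabla U|^2+Ch\,\mathcal W^{n-1/2}+Ch^2\,\mathcal W^n,
$$

where the right side is evaluated at $x$. For small $h$, it is at most $(1-\gamma h)\mathcal W^n+Ch$ for some $\gamma>0$. Iterating this inequality proves the claim. ∎

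**Lemma C.4.** *Let $M\succeq\lambda I$ be symmetric, smooth and bounded, with all derivatives bounded. For every $f\in\mathcal C$ and $r\ge0$ there are $C,\gamma>0$ and $n$ such that*

$$
\|\mathcal P_tf-\pi(f)\|_{r,n}\le Ce^{-\gamma t}\qquad(t\ge0).
$$

*Moreover, $\partial_t\mathcal P_tf=\mathcal P_t\mathcal Lf=\mathcal L\mathcal P_tf$.*

*Proof.* For each integer $m\ge1$, direct differentiation gives

$$
\mathcal L\mathcal W^m\le-m\lambda\,\mathcal W^{m-1}|\nabla U|^2+C\,\mathcal W^{m-1/2}\le-\gamma\,\mathcal W^m+C .
$$

So the diffusion does not explode, and its moments are bounded in time. It preserves $\pi$, because it is non-explosive and $\mathcal L\varphi=e^U\operatorname{div}(e^{-U}M\nabla\varphi)$. Dynkin's formula and the backward Kolmogorov equation give the last assertion of the lemma.

By ellipticity, the transition densities are smooth and positive, so compact sets are petite for every skeleton chain. Theorem 6.1 of Meyn and Tweedie (1993) states that this property, together with the drift inequality above, implies

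$$
|\mathcal P_t\psi(x)-\pi(\psi)|\le Ce^{-\gamma't}\,\mathcal W^m(x)\qquad\text{whenever }|\psi|\le\mathcal W^m, \tag{16}
$$

for some $\gamma'>0$.

It remains to bound derivatives. Put $f_j=\mathcal P_t\mathcal L^jf-\pi(\mathcal L^jf)$. We have $\mathcal L^jf\in\mathcal C$, and $\pi(\mathcal L^jf)=0$ for $j\ge1$ by integration by parts. Hence $\mathcal Lf_j=f_{j+1}$, and each $f_j$ obeys a bound of the form (16).

Fix $x$, let $\delta=1/(1+|x|)$, and rescale the ball of radius $\delta$ around $x$ to the unit ball. The operator $\delta^2\mathcal L$ becomes a uniformly elliptic operator $\tilde{\mathcal L}$. Its coefficients and their derivatives are bounded independently of $x$. For concentric balls $D'\Subset D$, the interior estimate (Evans, 2010, §6.3.1, Theorem 2) reads

$$
\|\psi\|_{H^{i+2}(D')}\le C\big(\|\tilde{\mathcal L}\psi\|_{H^i(D)}+\|\psi\|_{L^2(D)}\big).
$$

Apply it $N$ times on nested balls, where $2N>r+d/2$, and use the Sobolev embedding. For $|\alpha|\le r$, this yields

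$$
|\partial^\alpha f_0(x)|\le C(1+|x|)^r\sum_{j\le N}\ \sup_{|z-x|\le1}|f_j(z)| .
$$

Now (16) proves the claim. ∎

**Lemma C.5.** *In Algorithm 1 and in Theorem 4.2, the memory $(v,\bar v)$ with age $k$ stays in the compact convex piece*

$$
\mathcal S_k=\big\{\big((1-\beta^k)z+\beta^k\bar v,\ \bar v\big):z,\bar v\in\mathcal V\big\}.
$$

*For every memory in $\mathcal S_k$ and every $u\in\mathcal V$, we have $V\in\mathcal V$, and $c$ has operator norm at most $1/2$.*

*Proof.* A refresh puts the memory in $\mathcal S_0$. Without a refresh, the new average is $\beta(1-\beta^k)z+(1-\beta)u+\beta^{k+1}\bar v$, so by convexity the new memory lies in $\mathcal S_{k+1}$. Likewise,

$$
V=(1-\beta^k)z+w_ku+\beta^{k+1}\bar v \tag{17}
$$

is a convex combination of points of $\mathcal V$.

In Theorem 4.2 we have $q_k=w_k$, so $\|c\|\le\Lambda\operatorname{diam}(\mathcal V)/(2R\lambda)\le1/2$.

For Algorithm 1, fix a coordinate and let $\varrho=(V+\epsilon^2)/(v+\epsilon^2)$. By (17), $V\ge\beta v$, so $\varrho\ge\beta$. Also $|\varrho-1|\le\beta^kG^2/\epsilon^2$. If $\varrho\ge1$, then $1-\varrho^{-1/2}\le\min\{1,\varrho-1\}$. If $\varrho<1$, then $\varrho^{-1/2}-1\le\beta^{-1/2}(1-\varrho)$. In both cases,

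$$
\Big|\frac{\Phi(V)}{\Phi(v)}-1\Big|\le\frac{\min\{1,\beta^kG^2/\epsilon^2\}}{\sqrt\beta}\le\frac{(\beta^kG^2/\epsilon^2)^{1/\ell}}{\sqrt\beta}\le\frac{e\,(1-q)^k}{\sqrt\beta}=Rq_k .
$$

The third inequality uses $(G^2/\epsilon^2)^{1/\ell}\le e$ and $\beta^{1/\ell}\le1-(1-\beta)/\ell$. Dividing by $2Rq_k$ gives $|c|\le1/2$. ∎

**Lemma C.6.** *Algorithm 1 and the sampler of Theorem 4.2 are adaptive schemes. They are forgetful and balanced with metric $M_\beta$.*

*Proof.* *Regularity.* We have

$$
\Phi(V)-\Phi(v)=w_k\int_0^1D\Phi\big(v+\tau w_k(u-\bar v)\big)[u-\bar v]\,d\tau .
$$

So this difference and each of its derivatives in $(v,\bar v,u)$ are $O(w_k)$. Since $q\le1-\beta$, we have $w_k/q_k\le(1-\beta)/q$. Hence the derivatives of $c$ are bounded uniformly in $k$. The same holds for $(I-c^2)^{1/2}$, because $\|c\|\le1/2$. The memory update is affine on each piece, with bounded coefficients. This verifies the conditions following (4).

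*Forgetting.* Freeze $x$. Take independent samples $u_j=u(x,\omega_j)$ and refresh coins for all $j\in\mathbb Z$. Let $\tau_j\le j$ be the latest refresh time, and put

$$
v_j^*=\sum_{i\ge0}w_iu_{j-i},\qquad s_j^*=(v_j^*,v^*_{\tau_j})\in\mathcal S_{j-\tau_j}.
$$

This sequence is stationary, and we let $\mu_x$ be its marginal law.

Start another memory $s_j$ from $s$ at time $0$, with initial average $v$, and drive it by the same samples and coins. The event $\{\tau_j>j/2\}$ does not depend on $(x,s)$. On this event, $s_j$ and $s_j^*$ lie in the same piece, and

$$
s_j-s_j^*=\big(\beta^j(v-v_0^*),\ \beta^{\tau_j}(v-v_0^*)\big).
$$

This difference and its derivatives in $(x,s)$ are $O(\beta^{j/2})$. The complementary event has probability at most $(1-q)^{j/2}$. On both events, the derivatives of $s_j$ and $s_j^*$ are bounded uniformly in $j$.

Now write $K^j\psi-\bar\psi=\mathbb E[\psi(x,s_j)-\psi(x,s_j^*)]$ and differentiate at most twice. On the first event, use the chain rule and the mean value theorem in the common convex piece. On the second, bound the two terms separately. Since $\beta\le1-q$, this gives (5) with $\kappa=\sqrt{1-q}$.

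*Balance.* By (11), $B=FF^\top+JJ^\top=\Phi(v)$, so $\bar B=a=M_\beta$. Also,

$$
2FA^\top=\frac{\Phi(V)-\Phi(v)}{q_k},
$$

and $\Phi(v)$ does not depend on $y$.

Under $\mu_x$, the age has law $(q_k)$ and is independent of the samples. Condition on the age being $k$. By (10), after relabeling the independent samples, $V$ is the sum in (2) with its $k$-th sample evaluated at $y$. Therefore

$$
b(x)=\sum_{k\ge0}q_k\cdot\frac1{q_k}\ \mathbb E\operatorname{div}_y\Phi\Big(w_k\,u(y,\omega_k)+\sum_{i\ne k}w_i\,u(x,\omega_i)\Big)\Big|_{y=x}.
$$

The $k$-th term is $O(w_k)$, so the series converges absolutely. By the chain rule, its sum is $\operatorname{div}M_\beta(x)$. This proves (7). ∎
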